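# Beyond the First Eigenspace: Which Worlds a Distribution-Matched JEPA Recovers

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution-matched Joint-Embedding Predictive Architecture (JEPA) aligns positive pairs while prescribing the law of its output. For positive pairs generated by a Langevin diffusion on an embedded manifold, Nicollier et al. (2026) proved that optimal representations are linear when the latent coordinates span the first eigenspace of the generator. Their converse presupposes that the loss attains a spectral lower bound. We replace these spectral hypotheses by a first-order condition. Consider any compact manifold with any smooth positive density, or any confining Euclidean potential with bounded Hessian. We prove that, at each transition time $t$ below a positive threshold, linear recovery holds if and only if the conditional mean of the positive partner is a gradient field along the manifold and every symmetry of the world is a rigid motion. Necessity holds at all times, and sufficiency can fail at large times. Independent non-Gaussian factors, radial densities, von Mises–Fisher directions and arbitrary products of spheres are therefore recovered exactly at positive noise. Recovery is stable under errors in both alignment and distribution matching. Worlds that violate the gradient condition are still recovered up to symmetry as $t\to0$, and we determine the rate. Finally, an explicit criterion that applies at any time contains the earlier forward theorem and gives non-Gaussian Euclidean examples with dimension-free constants.

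## 1 Introduction

Joint-Embedding Predictive Architectures learn by bringing the representations of related observations together (LeCun, 2022). One way to exclude the constant solution is to require the representations to follow a target distribution, as LeJEPA does with a Gaussian (Balestriero and LeCun, 2025). If the observations come from a latent state through an unknown map, one can then ask whether the optimal encoder returns that state up to a linear transformation.

Klindt et al. (2026) answered this question positively for Gaussian latent variables. Nicollier et al. (2026) extended the answer to embedded manifolds, taking the latent distribution as the target. Their guarantee applies to *linearly admissible* worlds, in which the ambient coordinates span the first nonconstant eigenspace of the positive-pair dynamics. This requirement is rigid. It allows only isotropic Gaussians on $\mathbb R^d$ and only the uniform law on a sphere, and it excludes a flat torus whose two circles have different radii. Their converse derives admissibility from linear recovery, but only when the first eigenspace has dimension $d$ and the optimal loss equals the spectral lower bound. Other worlds are left undecided.

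The spectral argument uses only the mean and covariance of the representation. Distribution matching fixes the expectation of every function, so every function is available as a Lagrange multiplier. Using these multipliers, we find that many more worlds are recoverable, and we characterize them below a positive noise threshold.

Our contributions are:

- We give a necessary and sufficient condition for exact linear recovery at every transition time $t\le t_0$, with no assumption of saturation, multiplicity, spectral ordering or isotropy (Theorems 4.2 and 4.3). The threshold $t_0>0$ depends on the world and cannot be removed in general.
- We prove stability under approximate alignment and approximate distribution matching (Theorem 4.5). When exact recovery fails, we determine the order of the error. In the worst case it is $t$ on compact manifolds and, under standard derivative bounds, $t^2$ on $\mathbb R^d$ (Theorem 4.6).
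- We give an explicit sufficient condition with no smallness assumption on $t$ (Theorem 4.7). It covers every linearly admissible world at every time, as well as an infinite-dimensional family of non-Gaussian densities in every dimension (Corollary 4.8).

## 2 Related Work

**Positioning.** We keep the world model and the learning problem of Nicollier et al. (2026) and strengthen their characterization of exact recovery. Their proof bounds the loss below by eigenvalues. Ours compares each feasible map with the nearest symmetry of the world, so it also applies when the eigenvalue bound is not attained.

**Identifiability of JEPAs.** Klindt et al. (2026) prove exact and approximate recovery in Gaussian worlds, and Gaussian uniqueness for a learner constrained only by whitening. They also treat the Gaussian case in the zero-noise limit through the Dirichlet energy. Our Lemma B.3 extends that idea to general weighted manifolds, and our main task is to pass from this limit to exact minimality at positive noise. Zheng et al. (2026) start from Gaussian linear identifiability and study the recovery of individual latent variables. Zimmermann et al. (2021) and Mikulasch and Zenke (2026) obtain identifiability from objectives that fit the conditional law of the positive pair. Here the loss is a fixed squared distance and only the marginal is prescribed.

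**Incompressibility and pressure.** Gradient fields are the classical multipliers for a measure-preserving constraint (Brenier, 1991). Bounds on such a multiplier, called the pressure, certify global minimality for incompressible flows over short times (Brenier, 1989) and in incompressible elasticity (Gangbo et al., 2020; Ghoussoub et al., 2021). We borrow this device. In our setting the multiplier need not be small or convex, and the resulting quadratic form degenerates along the symmetries of the world.

**Geometric rigidity.** Conti et al. (2024) prove that almost isometric self-maps of a compact manifold are close to isometries. Our coercivity estimate has a similar purpose, but it concerns a nonlocal energy of maps that are only measurable. Its proof follows the compactness and linearization scheme of Bianchi and Egnell (1991). It uses a spectral version of the compactness theorem of Bourgain et al. (2001), and the link between the second variation at the identity and Yano's integral formula (Yano, 1952; Smith, 1975).

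## 3 The World and the Learner

We use the World–Learner formulation of Klindt et al. (2026), in the manifold version of Nicollier et al. (2026).

### 3.1 The World

Let $\mathcal M\subseteq\mathbb R^d$ be a smooth, connected, properly embedded manifold without boundary, of dimension $m\ge1$, with the induced metric. Let $p=e^{-V}$ be a smooth positive probability density on $\mathcal M$. The Langevin generator and its semigroup are

$$
D_p f=\Delta_{\mathcal M}f-\nabla_{\mathcal M}V\cdot\nabla_{\mathcal M}f,\qquad T_t=e^{tD_p}.
$$

A positive pair $(Z,Z')$ consists of the stationary diffusion at times $0$ and $t$. The learner sees $(g(Z),g(Z'))$, where the unknown observation map $g$ has a measurable left inverse.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(p;\mathbb R^d)$. The inclusion $\mathcal M\to\mathbb R^d$ is denoted by $z$, and operators act componentwise. Thus $T_tz$ is the conditional mean $\mathbb E[Z'\mid Z=z]$.

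Following Nicollier et al. (2026), a centered isotropic world is *linearly admissible* if its coordinates span the first nonconstant eigenspace of $-D_p$. If $\lambda$ is the eigenvalue, then $D_pz=-\lambda z$. The tangential part of this equation gives their density condition $V=\lambda|z|^2/2+\text{const}$, and the normal part gives their geometric condition.

**Assumption 3.1 (World).** The law $p$ has a finite second moment, and $-D_p$ has discrete spectrum. The pair $(\mathcal M,p)$ is of one of the following types, or is a finite product of such pairs:

1. **Compact.** $\mathcal M$ is compact, and $V$ is arbitrary.
2. **Euclidean.** $\mathcal M=\mathbb R^d$, and $\nabla^2V$ is bounded.
3. **Admissible.** $(\mathcal M,p)$ is linearly admissible.

This assumption is in force throughout. For Euclidean worlds no convexity is required, and the spectrum is discrete whenever $|\nabla V|\to\infty$ at infinity.

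The mean drift of a positive pair is described by

$$
b_t=\frac{z-T_tz}{t}\quad(t>0),\qquad b_0=-D_pz=\nabla_{\mathcal M}V-\mathbf H,
$$

where $\mathbf H=\Delta_{\mathcal M}z$ is the mean curvature vector, which is normal to $\mathcal M$.

Let $\Gamma$ be the group of Riemannian isometries of $\mathcal M$ that preserve $p$. We call its elements *symmetries*. Let $G\subseteq\Gamma$ consist of those that are restrictions of rigid motions of $\mathbb R^d$. On Euclidean spaces and round spheres, $\Gamma=G$ for every density.

### 3.2 The Learner

An encoder $f$ induces the latent map $h=f\circ g$, and every measurable $h$ arises in this way. Let $\mathcal S$ be the set of measurable maps with $h_\#p=p$, identified when they agree almost everywhere. The learner solves

$$
\min_{h\in\mathcal S}\ \mathcal L_t(h),\qquad \mathcal L_t(h)=\mathbb E\,|h(Z')-h(Z)|^2. \tag{1}
$$

A symmetry preserves the joint law of $(Z,Z')$, so

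$$
\mathcal L_t(h\circ\phi)=\mathcal L_t(h)\qquad(\phi\in\Gamma). \tag{2}
$$

We therefore measure the recovery error by $\operatorname{dist}(h,\Gamma)=\inf_{\phi\in\Gamma}\|h-\phi\|$. A map $h\in\mathcal S$ is *$\varepsilon$-optimal* if $\mathcal L_t(h)\le\inf_{\mathcal S}\mathcal L_t+\varepsilon$.

The world is *linearly identifiable at time $t$* if (1) has a minimizer and every minimizer is a rigid motion. When $p$ is centered and isotropic, every affine element of $\mathcal S$ is orthogonal, so this is the notion used by Nicollier et al. (2026).

## 4 Main Results

We first determine when recovery is exact. We then quantify the error when the objective, or the condition on the world, is not met exactly. The last result gives explicit ranges of the transition time. Proofs are in Appendix B.

**Definition 4.1 (Gradient world).** A smooth map $b:\mathcal M\to\mathbb R^d$ is *exact* if its tangential component is the gradient of a function on $\mathcal M$, that is, if the one-form $b\cdot\mathrm dz$ is exact. We call $(\mathcal M,p)$ a *gradient world at time $t$* if $T_tz$ is exact.

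Since $z$ is exact, it is equivalent to ask that $b_t$ be exact. On $\mathbb R^d$, the condition says that the conditional mean has a symmetric Jacobian. Admissible worlds satisfy it because $T_tz=e^{-\lambda t}z$.

**Necessary conditions.** The converse needs no information about the optimal value of the loss.

**Theorem 4.2 (Converse without saturation).** *Let $t>0$. If the world is linearly identifiable at time $t$, then it is a gradient world at time $t$ and $\Gamma=G$.*

**Sufficient conditions.** The gradient condition says only that the identity is a critical point of (1). Our main theorem shows that below a positive threshold this already implies global minimality among all measurable maps.

**Theorem 4.3 (Characterization of linear identifiability).** *There is $t_0=t_0(\mathcal M,p)>0$ such that, for each $t\in(0,t_0]$, the following are equivalent:*

1. *$(\mathcal M,p)$ is a gradient world at time $t$;*
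2. *the identity minimizes (1);*
3. *the minimizers of (1) are exactly the elements of $\Gamma$.*

*Consequently, for $t\le t_0$, the world is linearly identifiable at time $t$ if and only if it is a gradient world at time $t$ and $\Gamma=G$.*

Both conditions can often be checked by symmetry, without computing an eigenfunction (Appendix A).

**Corollary 4.4 (New identifiable worlds).** *Under Assumption 3.1, each of the following worlds is linearly identifiable at all sufficiently small $t>0$:*

1. *$\mathbb R^d$ with independent coordinates or with a radial density, and more generally with independent blocks that are each one-dimensional or radial;*
2. *a round sphere with a density depending only on one linear coordinate, such as a von Mises–Fisher density;*
3. *a product of round spheres of any dimensions and radii, with the uniform density.*

The first class includes independent finite Gaussian mixtures with a common variance, which may be skewed and multimodal. It also includes the densities $p\propto\exp(-(1+|z|^2)^{r/2})$ for $1<r<2$, whose tails are heavier than Gaussian.

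**Approximate recovery.** In the next result $h$ need not preserve $p$ or take values in $\mathcal M$. We write $W_2$ for the quadratic Wasserstein distance on $\mathbb R^d$.

**Theorem 4.5 (Stability in both objectives).** *There is $C=C(\mathcal M,p)$ with the following property. Let $t\le t_0$, and let $(\mathcal M,p)$ be a gradient world at time $t$. If $\varepsilon,\delta\ge0$ and $h\in L^2(p;\mathbb R^d)$ satisfies*

$$
\mathcal L_t(h)\le\mathcal L_t(z)+\varepsilon,\qquad W_2(h_\#p,p)\le\delta,
$$

*then*

$$
\operatorname{dist}(h,\Gamma)^2\le C\Big(\frac{\varepsilon}{t}+\delta+\frac{\delta^2}{t}\Big).
$$

For small $t$, the term $\varepsilon/t$ has the same order as the bound of Nicollier et al. (2026) for admissible worlds. Their constant is explicit, while ours is not. On the other hand, their bound requires $\delta=0$ and compares $h$ with an orthogonal map that need not preserve $\mathcal M$.

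**Worlds that are not gradient worlds.** The infinitesimal drift $b_0$ is always exact, since $b_0\cdot\mathrm dz=\mathrm dV$. The obstruction to recovery therefore vanishes as $t\to0$.

**Theorem 4.6 (Universal recovery and its rate).** *In each statement below, $t$ is sufficiently small and $C$ is independent of $t$, $\varepsilon$ and $h$.*

1. *In every world, $\|b_t-b_0\|\to0$, and every $\varepsilon$-optimal $h$ satisfies*
$$\operatorname{dist}(h,\Gamma)\le C\big(\|b_t-b_0\|+\sqrt{\varepsilon/t}\big).$$
2. *Suppose that $\mathcal M$ is compact, or that $\mathcal M=\mathbb R^d$ and $|\partial^\nu V|\le C_\nu(1+|z|)^{2-|\nu|}$ for every multi-index $\nu$. If $k\ge1$ and $D_pz,\dots,D_p^kz$ are exact, then every $\varepsilon$-optimal $h$ satisfies*
$$\operatorname{dist}(h,\Gamma)\le C\big(t^k+\sqrt{\varepsilon/t}\big).$$
3. *If, in addition, $D_p^{k+1}z$ is not exact, then every $\varepsilon$-optimal $h$ with $\varepsilon\le t^{2k+1}/C$ satisfies*
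$$\operatorname{dist}(h,\Gamma)\ge t^k/C.$$

*The exactness hypothesis in part 2 always holds with $k=1$, and on $\mathbb R^d$ it holds with $k=2$. Neither exponent can be improved in general.*

**The role of the transition time.** The threshold $t_0$ comes from a compactness argument and is not explicit. When the conditional mean has a radial potential, that argument can be avoided. Let $\Pi$ be the componentwise orthogonal projection onto $\operatorname{span}\{z_1,\dots,z_d\}$, and set

$$
\rho_*=\sup\Big\{\langle u,T_tu\rangle:\ \int u\,dp=0,\ \|u\|=1,\ \|\Pi u\|^2\le\tfrac12\Big\}.
$$

**Theorem 4.7 (A criterion at arbitrary time).** *Let $p$ be centered and isotropic, and let $t>0$. Suppose that $T_tz=\nabla\Phi$ on $\mathcal M$, where $\Phi\in C^2(\mathbb R^d)$ is radial, has bounded Hessian, and satisfies $\nabla^2\Phi\succeq aI$ for some $a>\rho_*$. Then every $h\in\mathcal S$ satisfies*

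$$
\mathcal L_t(h)-\mathcal L_t(z)\ \ge\ 2(a-\rho_*)\min_{Q\in O(d)}\|h-Qz\|^2 .
$$

*In particular, the world is linearly identifiable at time $t$.*

In an admissible world with next eigenvalue $\lambda_{\rm nl}>\lambda$, we may take $a=e^{-\lambda t}$ and $\Phi=a|z|^2/2$. Then $\rho_*\le(e^{-\lambda t}+e^{-\lambda_{\rm nl}t})/2<a$ for every $t$. Theorem 4.7 thus contains the forward theorem of Nicollier et al. (2026). The strict inequality leaves room to change the density.

**Corollary 4.8 (Non-Gaussian worlds in every dimension).** *Let $V$ be radial on $\mathbb R^d$, with $\alpha I\preceq\nabla^2V\preceq(1+\kappa)\alpha I$, where $\alpha>0$ and $0\le\kappa<2/3$. Set*

$$
\rho=e^{-\alpha t},\qquad \theta=\frac12+\frac{\kappa}{2-\kappa},\qquad \gamma=\rho^{1+\kappa}-\theta\rho-(1-\theta)\rho^2 .
$$

*If $\gamma>0$, then the minimizers of (1) are exactly the orthogonal maps, and every $\varepsilon$-optimal $h$ satisfies $\min_{Q\in O(d)}\|h-Qz\|^2\le\varepsilon/(2\gamma)$. We have $\gamma>0$ when $\kappa=1/4$ and $0<t\le1/\alpha$. For any fixed $\alpha t>0$, we also have $\gamma>0$ when $\kappa$ is small enough.*

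## 5 Why the Full Target Distribution Matters

A learner that only whitens its output returns the slowest eigenfunctions of the dynamics. This is the learner in the uniqueness theorem of Klindt et al. (2026), so our results do not contradict that theorem. The saturation hypothesis of Nicollier et al. (2026) says that prescribing the whole distribution costs no more than prescribing two moments. Under that hypothesis, the only Euclidean solution is again the Gaussian. Corollaries 4.4 and 4.8 show that without it, Gaussian uniqueness fails already in $\mathbb R^d$.

The two learners can behave very differently. Consider the uniform law on the closed curve

$$
z(s)=(e^{2is},e^{3is})\in\mathbb C^2,\qquad s\in\mathbb R/2\pi\mathbb Z. \tag{3}
$$

Its slowest modes, $\cos s$ and $\sin s$, are orthogonal to all four coordinates, so the whitened optimum is never linear. Yet this world is linearly identifiable under distribution matching for small $t$. It is not identifiable for $t\ge13$, although it is a gradient world at all times (Appendix A). Some restriction on $t$ is therefore necessary in Theorem 4.3.

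## 6 Conclusion

Below a positive noise threshold, a JEPA whose target equals the latent law recovers the world up to symmetry exactly when the conditional mean of the positive partner is a gradient field. When this condition fails, the first non-exact term in the expansion of the conditional mean sets the order of the error.

The results concern population optima with a matched target, and they say nothing about optimization. We do not have a general quantitative bound for $t_0$. At large times we have a necessary condition and a separate sufficient condition, and a full characterization there remains open.

## Appendix A. Canonical Worlds and the Gradient Condition

In the first three families below, the gradient condition holds at all times and $\Gamma=G$. Together with Theorem 4.3, this proves Corollary 4.4.

**Independent and radial Euclidean worlds.** On $\mathbb R$, every smooth vector field is a gradient. If $V$ is radial, then $T_tz$ is $O(d)$-equivariant. It therefore has the form $f(|z|)z$ and is the gradient of a radial function. For independent blocks the diffusion decouples, and the potentials of the blocks add. Every isometry of $\mathbb R^d$ is a rigid motion.

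**Axially symmetric spherical worlds.** Suppose that $V$ depends only on the polar angle $\vartheta$ of $\mathbb S^m$. The one-form $T_tz\cdot\mathrm dz$ is invariant under the group $O(m)$ fixing the poles. Away from the poles it therefore equals $f(\vartheta)\,\mathrm d\vartheta$ with $f$ bounded, and a primitive of $f$ gives a global potential. Every isometry of the sphere is orthogonal.

**Products of spheres.** On $\prod_j\mathbb S^{m_j}(r_j)$ with the uniform law,

$$
T_tz=\big(e^{-m_jt/r_j^2}z^{(j)}\big)_j
$$

is normal to $\mathcal M$, hence exact. By uniqueness of the de Rham decomposition, an isometry permutes isometric factors of dimension at least two and acts separately on the flat torus formed by the circles. On that torus it is a translation composed with an orthogonal automorphism of a rectangular lattice. Such an automorphism is a signed permutation of generators of equal length. All these maps are orthogonal in the ambient coordinates.

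**Uniform closed curves.** In an arc-length parameter $s$, the symmetric operator $T_t$ commutes with the skew-symmetric operator $\partial_s$. Hence $\oint T_tz\cdot z'\,ds=0$, and $T_tz$ is exact. On a noncircular ellipse, most arc-length translations are not rigid motions. Thus the gradient condition does not imply $\Gamma=G$.

**Failure at large times.** The world (3) is centered and isotropic, and it is a uniform closed curve. Its symmetries $s\mapsto\pm s+s_0$ act by diagonal unitary maps and complex conjugation, so $\Gamma=G$. By Theorem 4.3, it is linearly identifiable for small $t$.

Here $D_p=\partial_s^2/13$. With $\tau=t/13$, we have $\langle z,T_tz\rangle=e^{-4\tau}+e^{-9\tau}$. Define $h\in\mathcal S$ by $h(s)=z(-s)$ for $|s|<\pi/2$ and $h(s)=z(s)$ elsewhere. The coefficient of $e^{is}$ in the first component of $h$ is

$$
\frac1{2\pi}\int_{-\pi/2}^{\pi/2}(e^{-3is}-e^{is})\,ds=-\frac4{3\pi}.
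$$

For $\tau\ge1$, it follows that

$$
\langle h,T_th\rangle\ge\frac{16}{9\pi^2}e^{-\tau}>e^{-4\tau}+e^{-9\tau}.
$$

On $\mathcal S$ we have $\mathcal L_t(h)=2\|z\|^2-2\langle h,T_th\rangle$. So for $t\ge13$ the identity is not optimal, and by (2) no symmetry is optimal.

**Sharpness of the compact rate.** Let $z(s)$ be a closed curve parametrized by arc length, with squared curvature $q=|z''|^2$. Then $D_p=\partial_s^2-V'\partial_s$. Using $z'''\cdot z'=-q$ and $z''''\cdot z'=-\frac32q'$, we find

$$
D_p^2z\cdot z'=-\tfrac32q'-V'''+V'V''+2qV'.
$$

The integral of this expression around the curve is $2\oint qV'\,ds$. If $q$ is nonconstant and $V'$ equals $q$ minus its average, the integral is positive. Then $D_p^2z$ is not exact, and Theorem 4.6(3) applies with $k=1$.

**The Euclidean rate and its sharpness.** On $\mathbb R^d$, put $U=\frac12|\nabla V|^2-\Delta V$. Then

$$
D_pz=-\nabla V,\qquad D_p^2z=\nabla U,\qquad D_p^3z=\nabla\Delta U-\nabla^2U\,\nabla V .
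$$

The first two fields are always exact. The third has a symmetric Jacobian if and only if $\nabla^2U$ and $\nabla^2V$ commute.

On $\mathbb R^2$, take $V=\frac12z_1^2+z_2^2+\chi(z)z_1^3z_2+\text{const}$, where $\chi\in C_c^\infty$ equals one near the origin. Then

$$
\nabla^2V(0)=\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad \nabla^2U(0)=\begin{pmatrix}1&-6\\-6&4\end{pmatrix}.
$$

These matrices do not commute, so Theorem 4.6(3) applies with $k=2$.

## Appendix B. Proofs of the Main Results

### B.1 Preliminaries

A properly embedded manifold is complete. Hence $D_p$ is essentially self-adjoint on $C_c^\infty(\mathcal M)$, with form domain $H^1(p)$ (Bakry et al., 2014, Chapter 3).

Under Assumption 3.1, $V$ grows at most quadratically and $b_0$ at most linearly in $|z|$. Thus $V\in L^1(p)$, $b_0\in L^2(p)$, and $z$ belongs to the domain of $D_p$. In particular,

$$
b_t=\frac1t\int_0^tT_sb_0\,ds,\qquad\|b_t\|\le\|b_0\|,\qquad\lim_{t\to0}\|b_t-b_0\|=0 .
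$$

Define the nonnegative quadratic forms

$$
\mathcal E_t(f)=\frac{\langle f,(I-T_t)f\rangle}{t}\quad(t>0),\qquad\mathcal E_0(f)=\int|\mathrm df|^2\,dp .
$$

Then $\mathcal L_t=2t\,\mathcal E_t$ and $\mathcal E_0(z)=m$. By the spectral theorem, $\mathcal E_t(f)\le\mathcal E_0(f)$ and $\mathcal E_t(f)\le\|f\|^2/t$. Expanding the square gives

$$
\mathcal E_t(z+u)-\mathcal E_t(z)=\mathcal E_t(u)+2\langle u,b_t\rangle\qquad(t\ge0), \tag{4}
$$

where $u\in H^1(p)$ is required when $t=0$.

The distribution constraint makes terms that are linear in $u$ quadratic. Let $z+u\in\mathcal S$, and let $F\in C^2(\mathbb R^d)$ have bounded Hessian. Since $\int F(z+u)\,dp=\int F(z)\,dp$, Taylor's formula gives

$$
2\langle u,\nabla F\rangle=-\int B_{F,u}(u,u)\,dp,\qquad B_{F,u}=2\int_0^1(1-s)\,\nabla^2F(z+su)\,ds. \tag{5}
$$

The operator norm of $B_{F,u}$ is at most $\|\nabla^2F\|_\infty$. We also note that $\mathcal S$ is closed in $L^2(p)$, because convergence in $L^2$ implies convergence in law.

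For a tangent field $v$, write $\operatorname{div}_pv=\operatorname{div}v-\mathrm dV(v)$. A *test field* is a smooth, compactly supported tangent field with $\operatorname{div}_pv=0$. Its flow $\phi_s$ lies in $\mathcal S$, and $\phi_s-z=sv+O(s^2)$ in $C^1$, with support in a fixed compact set. We use de Rham's duality theorem (de Rham, 1984) in the following form: a smooth map $b$ is exact if and only if $\int b\cdot v\,dp=0$ for every test field $v$.

### B.2 Proof of the converse

*Proof of Theorem 4.2.* Let $h$ be a minimizer. It is a rigid motion preserving $p$, so it preserves the support $\mathcal M$ and belongs to $G$. By (2), all elements of $\Gamma$ have the same loss as $h$. They are therefore minimizers, hence rigid motions. This gives $\Gamma=G$.

In particular, the identity is a minimizer. Let $v$ be a test field with flow $\phi_s$. By (4),

$$
0\le\mathcal E_t(\phi_s)-\mathcal E_t(z)=2s\langle v,b_t\rangle+O(s^2)
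$$

for both signs of $s$. Thus $\langle v,b_t\rangle=0$ for every test field, and $b_t$ is exact. ∎

### B.3 Proof of the characterization

Let $0\in\mathcal T\subseteq[0,1]$. A *family of potentials* is a collection $(F_t)_{t\in\mathcal T}$ in $C^2(\mathbb R^d)$ such that:

- $\nabla F_0=b_0$ on $\mathcal M$;
- $\Lambda:=\sup_{t\in\mathcal T}\|\nabla^2F_t\|_\infty$ is finite;
- $\nabla^2F_t\to\nabla^2F_0$ locally uniformly as $t\to0$ in $\mathcal T$.

Here $\nabla F_t$ is the full ambient gradient.

**Lemma B.1 (Potentials).** *Let $\mathcal T=\{t\in[0,1]:b_t\text{ is exact}\}$. There is a family of potentials with $\nabla F_t=b_t$ on $\mathcal M$ for every $t\in\mathcal T$.*

*Proof.* On a product, $b_t$ splits into the drifts of the factors. If it is exact, then so is each of these, by restriction to a slice. Since potentials add, it suffices to treat the three types separately.

*Compact worlds.* Let $\pi$ be the nearest-point projection on a tubular neighborhood of $\mathcal M$. Let $\chi$ be a smooth cutoff supported in that neighborhood and equal to one near $\mathcal M$. If $b\cdot\mathrm dz=\mathrm df$ with $\int f\,dp=0$, put

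$$
F[b](x)=\chi(x)\big(f(\pi x)+b(\pi x)\cdot(x-\pi x)\big). \tag{6}
$$

On $\mathcal M$ we have $\nabla F[b]=\nabla_{\mathcal M}f+b^\perp=b$. The map $b\mapsto F[b]$ is linear, and $\|F[b]\|_{C^2}\le C\|b\|_{C^2}$. Since $b_0$ is smooth, $t\mapsto b_t$ is continuous from $[0,1]$ to $C^2(\mathcal M)$. Take $F_t=F[b_t]$.

*Euclidean worlds.* Let $F_0=V$, and let $F_t$ be any potential of $b_t$. Let $Z_s^z$ be the diffusion started at $z$. Its Jacobian $J_s^z$ with respect to $z$ solves $\dot J_s^z=-\nabla^2V(Z_s^z)J_s^z$ with $J_0^z=I$. Hence $\|J_s^z\|_{\rm op}\le e^{\beta s}$, where $\beta=\|\nabla^2V\|_\infty$. Differentiating $b_t=t^{-1}\int_0^t\mathbb E\,\nabla V(Z^z_s)\,ds$ gives

$$
\nabla^2F_t(z)=\frac1t\int_0^t\mathbb E\big[\nabla^2V(Z_s^z)J_s^z\big]\,ds .
$$

The integrand is bounded by $\beta e^\beta$. By dominated convergence it is jointly continuous in $(s,z)$, and at $s=0$ it equals $\nabla^2V(z)$. This gives both the uniform bound and the locally uniform convergence.

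*Admissible worlds.* Take $F_0=\lambda|z|^2/2$ and $F_t=(1-e^{-\lambda t})|z|^2/(2t)$. ∎

**Lemma B.2 (Compactness).** *Let $0\le t_n\to0$, and suppose that $\|f_n\|^2+\mathcal E_{t_n}(f_n)\le C$. Then a subsequence converges in $L^2(p)$ and almost everywhere to some $f\in H^1(p)$. Along it, $\mathcal E_0(f)\le\liminf\mathcal E_{t_n}(f_n)$.*

*Proof.* Expand in an orthonormal eigenbasis of $-D_p$, with eigenvalues $\lambda_j\uparrow\infty$. Then $\mathcal E_t(f)=\sum_j\mu_t(\lambda_j)|\hat f(j)|^2$, where $\mu_t(\lambda)=(1-e^{-\lambda t})/t$ and $\mu_0(\lambda)=\lambda$. The function $\mu_t$ is increasing, and $\mu_t(\lambda)\to\lambda$ as $t\to0$. Therefore, whenever $\lambda_N>0$,

$$
\limsup_{n}\sum_{j\ge N}|\hat f_n(j)|^2\le C/\lambda_N .
$$

A subsequence along which every coefficient converges thus converges in $L^2(p)$, and a further subsequence converges almost everywhere. Fatou's lemma gives the energy inequality. ∎

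**Lemma B.3 (The zero-noise problem).** *Every $h\in\mathcal S\cap H^1(p)$ satisfies $\mathcal E_0(h)\ge m$, with equality if and only if $h\in\Gamma$.*

*Proof.* Let $\sigma_1,\dots,\sigma_m$ be the singular values of $\mathrm dh$, and let $J=\prod_i\sigma_i$. By Lusin approximation of Sobolev maps (Evans and Gariepy, 1992, Section 6.6), almost all of $\mathcal M$ is covered by countably many compact sets with the following property. On each of them, $h$ takes values in $\mathcal M$ and agrees, together with its derivative, with a $C^1$ map into $\mathbb R^d$.

Let $A$ be a compact subset of one of these sets. Measure preservation and the area formula give

$$
\int_Ae^{-V}\,d\mathrm{vol}\le p\big(h^{-1}(h(A))\big)=p(h(A))\le\int_Ae^{-V\circ h}J\,d\mathrm{vol}.
$$

Hence $J\ge e^{V\circ h-V}>0$ almost everywhere, and

$$
|\mathrm dh|^2-m\ \ge\ \sum_{i=1}^m\big(\sigma_i^2-1-2\log\sigma_i\big)+2(V\circ h-V).
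$$

The last term integrates to zero, since $h\in\mathcal S$ and $V\in L^1(p)$. Each summand is nonnegative and vanishes only at $\sigma_i=1$. Thus $\mathcal E_0(h)\ge m$, and equality forces every $\sigma_i$ to equal one almost everywhere.

In the equality case, $h$ has a representative that is $1$-Lipschitz from the geodesic distance $d_{\mathcal M}$ to $\mathbb R^d$. It takes values in the closed set $\mathcal M$ and does not increase the length of curves. Therefore $d_{\mathcal M}(h(x),h(y))\le d_{\mathcal M}(x,y)$ for all $x,y$.

The functions $\arctan d_{\mathcal M}(h(x),h(y))$ and $\arctan d_{\mathcal M}(x,y)$ have the same integral under $p\otimes p$. By continuity and positivity of $p$, they agree everywhere, so $h$ preserves distances. Its image is complete, hence closed, and it has full measure. So $h$ is onto. By the Myers–Steenrod theorem, $h$ is a smooth isometry, and $h\in\Gamma$. Conversely, every isometry has energy $m$. ∎

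Lemma B.2 with $t_n=0$, together with Lemma B.3, shows that $\Gamma$ is compact in $L^2(p)$. Call $h\in\mathcal S$ *normalized* if $\|h-z\|=\operatorname{dist}(h,\Gamma)$. If $\phi$ is a symmetry nearest to $h$, then $h\circ\phi^{-1}$ is normalized. It has the same loss and the same distance to $\Gamma$ as $h$.

For a tangent field $v$, let $\nabla v$ denote its covariant derivative and $\operatorname{Def}v$ the symmetric part of $\nabla v$.

**Lemma B.4 (Second variation).** *Let $F_0\in C^2(\mathbb R^d)$ have bounded Hessian and satisfy $\nabla F_0=b_0$ on $\mathcal M$. If $v\in H^1(p;\mathbb R^d)$ is tangent almost everywhere and $\operatorname{div}_pv=0$, then*

$$
\mathcal E_0(v)-\int\nabla^2F_0(v,v)\,dp=2\int|\operatorname{Def}v|^2\,dp .
$$

*Proof.* First let $v$ be any smooth, compactly supported tangent field. Let $\mathrm{II}$ be the second fundamental form and $(e_i)$ an orthonormal tangent frame. Splitting $\mathrm dv$ into its tangential and normal parts gives

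$$
|\mathrm dv|^2=|\nabla v|^2+\sum_i|\mathrm{II}(e_i,v)|^2 .
$$

Differentiating $\nabla F_0=\nabla_{\mathcal M}V-\mathbf H$ along $v$ gives

$$
\nabla^2F_0(v,v)=\operatorname{Hess}_{\mathcal M}V(v,v)+\mathbf H\cdot\mathrm{II}(v,v).
$$

By the Gauss equation, $\operatorname{Ric}(v,v)=\mathbf H\cdot\mathrm{II}(v,v)-\sum_i|\mathrm{II}(e_i,v)|^2$. With $\operatorname{Ric}_V=\operatorname{Ric}+\operatorname{Hess}_{\mathcal M}V$, we obtain

$$
|\mathrm dv|^2-\nabla^2F_0(v,v)=|\nabla v|^2-\operatorname{Ric}_V(v,v).
$$

Next, the Ricci identity gives

$$
\operatorname{div}_p(\nabla_vv)=\operatorname{tr}(\nabla v\circ\nabla v)+\operatorname{Ric}_V(v,v)+v(\operatorname{div}_pv).
$$

Against $p$, the left side integrates to zero and the last term integrates to $-\int(\operatorname{div}_pv)^2dp$. This is the weighted form of Yano's formula. Since $|\nabla v|^2+\operatorname{tr}(\nabla v\circ\nabla v)=2|\operatorname{Def}v|^2$, we conclude that

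$$
\mathcal E_0(v)-\int\nabla^2F_0(v,v)\,dp=\int\Big(2|\operatorname{Def}v|^2-(\operatorname{div}_pv)^2\Big)dp. \tag{7}
$$

By density, (7) holds for all compactly supported tangent fields in $H^1(p)$.

Now let $v$ be as in the statement. Apply (7) to $v_R=\chi(z/R)\,v$, where $\chi\in C_c^\infty(\mathbb R^d)$ equals one near the origin. As $R\to\infty$, we have $v_R\to v$ in $H^1(p)$ and $|\operatorname{div}_pv_R|\le C|v|/R$. The claim follows. ∎

**Proposition B.5 (Coercivity at positive noise).** *For every family of potentials there are $c\in(0,1)$ and $t_0\in(0,1]$ such that*

$$
(1-c)\,\mathcal E_t(u)+2\langle u,\nabla F_t\rangle\ge c\,\|u\|^2 \tag{8}
$$

*for all $t\in\mathcal T\cap(0,t_0]$ and all normalized $z+u\in\mathcal S$.*

*Proof.* Suppose not. For each $n\ge2$, choose $t_n\in\mathcal T\cap(0,1/n]$ and a normalized $h_n=z+u_n$ that violate (8) with $c=1/n$. Write $B_n=B_{F_{t_n},u_n}$. By (5),

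$$
\Big(1-\frac1n\Big)\mathcal E_{t_n}(u_n)<\int B_n(u_n,u_n)\,dp+\frac1n\|u_n\|^2. \tag{9}
$$

In particular, $u_n\ne0$ and

$$
\mathcal E_{t_n}(u_n)\le(2\Lambda+1)\|u_n\|^2. \tag{10}
$$

We pass to subsequences without changing notation.

*Step 1: the maps converge to the identity.* We have $\|u_n\|\le2\|z\|$. By (10) and Lemma B.2, $u_n\to u$ in $L^2(p)$ and almost everywhere, and $h=z+u$ lies in $\mathcal S\cap H^1(p)$.

The matrices $B_n$ are bounded by $\Lambda$. They converge almost everywhere to $B_{F_0,u}$, by the locally uniform convergence of the Hessians. Also, $u_n\otimes u_n\to u\otimes u$ in $L^1(p)$. Passing to the limit in (9) and using (5), we get

$$
\mathcal E_0(u)\le\int B_{F_0,u}(u,u)\,dp=-2\langle u,b_0\rangle .
$$

By (4), this says that $\mathcal E_0(h)\le m$. Lemma B.3 gives $h\in\Gamma$. Since $h_n$ is normalized, $\|u_n\|\le\|h_n-h\|\to0$. Hence $u=0$, and $B_n\to\nabla^2F_0$ almost everywhere.

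*Step 2: the rescaled displacements converge to a Killing field.* Put $v_n=u_n/\|u_n\|$. By (10) and Lemma B.2, $v_n\to v$ in $L^2(p)$ and almost everywhere, where $v\in H^1(p)$ and $\|v\|=1$. Dividing (9) by $\|u_n\|^2$ and passing to the limit gives

$$
\mathcal E_0(v)\le\int\nabla^2F_0(v,v)\,dp. \tag{11}
$$

For almost every $z$, the points $z+\|u_n\|v_n(z)$ lie in $\mathcal M$, while $\|u_n\|\to0$ and $v_n(z)\to v(z)$. Thus $v(z)$ is tangent to $\mathcal M$ at $z$.

For $\psi\in C_c^\infty(\mathbb R^d)$, identity (5) gives $2|\langle v_n,\nabla\psi\rangle|\le\|\nabla^2\psi\|_\infty\|u_n\|$. Hence $\langle v,\nabla\psi\rangle=0$. Every function in $C_c^\infty(\mathcal M)$ is the restriction of such a $\psi$, so $\operatorname{div}_pv=0$.

Lemma B.4 and (11) now force $\operatorname{Def}v=0$. The operator $\operatorname{Def}$ has injective symbol, so by elliptic regularity $v$ is a smooth Killing field.

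*Step 3: normalization excludes Killing fields.* A Killing field on a complete manifold generates a global flow of isometries $\phi_s$. Since $\operatorname{div}_pv=0$, this flow lies in $\Gamma$. Composition with $\phi_s$ is a strongly continuous group of isometries of $L^2(p)$. Therefore

$$
\frac{\phi_s-z}{s}=\int_0^1v\circ\phi_{rs}\,dr\ \longrightarrow\ v\quad\text{in }L^2(p)\text{ as }s\to0 .
$$

For fixed $n$, the function $s\mapsto\|h_n-\phi_s\|^2$ is minimal at $s=0$, because $h_n$ is normalized. Its derivative there is $-2\langle u_n,v\rangle$. Thus $\langle v_n,v\rangle=0$ for every $n$. This contradicts $\langle v_n,v\rangle\to\|v\|^2=1$. ∎

*Proof of Theorem 4.3.* Apply Proposition B.5 to the family of Lemma B.1, and let $c$ and $t_0$ be the resulting constants. Suppose that $t\le t_0$ and that $b_t$ is exact. Given $h\in\mathcal S$, normalize it and combine (4) with (8). This gives

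$$
\mathcal L_t(h)-\mathcal L_t(z)\ge2ct\,\operatorname{dist}(h,\Gamma)^2 .
$$

The set $\Gamma$ is closed, and all its elements have loss $\mathcal L_t(z)$. So statement 1 implies statement 3. Statement 3 clearly implies statement 2, and the first-variation argument of Section B.2 shows that statement 2 implies statement 1.

For the final assertion, sufficiency follows from statement 3 and necessity is Theorem 4.2. ∎

### B.4 Proof of stability

*Proof of Theorem 4.5.* Fix $\eta>0$. We first use a standard construction to find $\tilde h\in\mathcal S$ close to $h$. Partition $\mathbb R^d$ into countably many cubes $A_j$ of diameter $\eta$, and let $R$ send each point to the center of its cube. Let $(Y,Y')$ be an optimal coupling of $h_\#p$ and $p$.

The restriction of $p$ to $h^{-1}(A_j)$ has no atoms and has mass $\mathbb P(Y\in A_j)$. So some measurable map pushes it to the measure $\mathbb P(Y\in A_j,\,Y'\in\cdot\,)$. Together these maps define $\tilde h\in\mathcal S$, and $(R\circ h,\tilde h)$ has the same law as $(R(Y),Y')$. Hence

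$$
\|h-\tilde h\|\le\delta':=\delta+2\eta .
$$

Compose $h$ and $\tilde h$ on the right with the same symmetry, so that $\tilde h=z+u$ is normalized. Put $e=h-\tilde h$. Young's inequality for the form $\mathcal E_t$ gives

$$
\mathcal E_t(u+e)\ge(1-c)\,\mathcal E_t(u)-c^{-1}\mathcal E_t(e).
$$

Using (4), (8), $\mathcal E_t(e)\le\|e\|^2/t$ and $\|b_t\|\le\|b_0\|$, we obtain

$$
\frac{\varepsilon}{2t}\ \ge\ \mathcal E_t(u+e)+2\langle u+e,b_t\rangle\ \ge\ c\|u\|^2-\frac{\delta'^2}{ct}-2\|b_0\|\delta' .
$$

Finally, $\operatorname{dist}(h,\Gamma)^2\le2\|u\|^2+2\delta'^2$ and $t\le1$. Letting $\eta\to0$ proves the theorem. ∎

### B.5 Proof of the recovery rates

*Proof of Theorem 4.6.* Let $(F_t)_{t\in[0,1]}$ be any family of potentials, and set $w_t=b_t-\nabla F_t$ on $\mathcal M$. For small $t$ and every $h\in\mathcal S$, normalization together with (4) and (8) gives

$$
\mathcal E_t(h)-\mathcal E_t(z)\ge c\operatorname{dist}(h,\Gamma)^2-2\|w_t\|\operatorname{dist}(h,\Gamma). \tag{12}
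$$

If $h$ is $\varepsilon$-optimal, the left side is at most $\varepsilon/(2t)$. Consequently,

$$
\operatorname{dist}(h,\Gamma)\le\frac{2\|w_t\|}{c}+\sqrt{\frac{\varepsilon}{2ct}}. \tag{13}
$$

Part 1 follows by taking $F_t=F_0$ for all $t$, with $F_0$ from Lemma B.1.

For part 2, we claim that $D_p^jz\in L^2(p)$ for every $j$, and that for $1\le j\le k$ we can write $D_p^jz=\nabla P_j$ on $\mathcal M$ with $\nabla^2P_j$ bounded. In the compact case this follows from (6). In the Euclidean case, $D_p$ preserves the class of smooth functions $f$ satisfying $|\partial^\nu f|\le C_{\nu,f}(1+|z|)^{1-|\nu|}$ for all $\nu$. Each $D_p^jz$ therefore has at most linear growth and a bounded Jacobian, which proves the claim. In particular, $z$ lies in the domain of every power of $D_p$.

The functions $F_t=-\sum_{j=1}^kt^{j-1}P_j/j!$ form a family of potentials. Taylor's formula for the semigroup gives

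$$
w_t=t^kw+O(t^{k+1})\ \text{ in }L^2(p),\qquad w=-\frac{D_p^{k+1}z}{(k+1)!}.
$$

Part 2 now follows from (13).

For part 3, $w$ is not exact, so there is a test field $v$ with $\langle v,w\rangle=-1$. Let $\phi_s$ be its flow and $u_s=\phi_s-z$. By (4) and (5), there is $C_1\ge1$ such that, for $0<s,t\le1$,

$$
\begin{aligned}
\mathcal E_t(\phi_s)-\mathcal E_t(z)&\le\mathcal E_0(u_s)+\Lambda\|u_s\|^2+2\langle u_s,w_t\rangle\\
&\le C_1s^2-2st^k+C_1st^{k+1}.
\end{aligned}
$$

Take $s=t^k/C_1$. For $t\le1/(2C_1)$, the right side is at most $-t^{2k}/(2C_1)$. If $\varepsilon\le t^{2k+1}/(2C_1)$, every $\varepsilon$-optimal $h$ therefore satisfies $\mathcal E_t(h)-\mathcal E_t(z)\le-t^{2k}/(4C_1)$. By (12),

$$
\operatorname{dist}(h,\Gamma)\ge\frac{t^{2k}}{8C_1\|w_t\|}\ge\frac{t^k}{C}.
$$

The field $D_pz=-b_0$ is always exact. Appendix A shows that $D_p^2z$ is exact on $\mathbb R^d$ and gives the two examples that prove sharpness. ∎

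### B.6 Proof of the criterion at arbitrary time

*Proof of Theorem 4.7.* Write $\operatorname{Cov}_p(Z)=c_pI$, and let $h\in\mathcal S$. As in the approximate-recovery proof of Nicollier et al. (2026), write $\Pi h=Az$ and take a polar decomposition $A=QS$, with $Q\in O(d)$ and $S\succeq0$. Then $Q^\top h=Sz+r$, where $r$ has mean zero and $\Pi r=0$.

Taking covariances gives $c_pI=c_pS^2+\operatorname{Cov}(r)$. Thus $0\preceq S\preceq I$, and

$$
\|r\|^2=c_p\operatorname{tr}(I-S^2)\ge c_p\operatorname{tr}\big((I-S)^2\big)=\|(S-I)z\|^2 .
$$

The mean-zero map $u=Q^\top h-z=(S-I)z+r$ therefore satisfies $\|\Pi u\|^2\le\frac12\|u\|^2$. Hence $\langle u,T_tu\rangle\le\rho_*\|u\|^2$.

The map $Q^\top h$ need not preserve $p$. However, $\Phi$ is radial, so we still have $\int\Phi(z+u)\,dp=\int\Phi(z)\,dp$. Taylor's formula then gives $-2\langle u,T_tz\rangle\ge a\|u\|^2$. Since $\mathcal L_t(Q^\top h)=\mathcal L_t(h)$ and $\|Q^\top h\|=\|z\|$,

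$$
\mathcal L_t(h)-\mathcal L_t(z)=-4\langle u,T_tz\rangle-2\langle u,T_tu\rangle\ge2(a-\rho_*)\|u\|^2 .
$$

Finally, $\|u\|=\|h-Qz\|$. ∎

*Proof of Corollary 4.8.* The density is centered and isotropic, and every orthogonal map preserves it. By Appendix A, $T_tz=\nabla\Phi_t$ with $\Phi_t$ radial. We bound the two quantities in Theorem 4.7.

*The Hessian.* Put $M_t=\nabla^2\Phi_t$. In the notation of Lemma B.1, $M_t(z)=\mathbb EJ_t^z$. So $M$ is jointly continuous and bounded on bounded time intervals, and $M_0=I$. Differentiating $\partial_tT_tz=D_pT_tz$ in space gives

$$
\partial_tM_t=D_pM_t-M_t\nabla^2V .
$$

Because $M_t$ is symmetric for every $t$, this equation shows that $M_t\nabla^2V$ is symmetric. It therefore equals $\frac12(M_t\nabla^2V+\nabla^2V\,M_t)$.

Let $N_s$ solve $\dot N_s=-\frac12\nabla^2V(Z_s^z)N_s$ with $N_0=I$. By Itô's formula, the bounded process $N_s^\top M_{t-s}(Z_s^z)N_s$ has zero drift, so it is a martingale. Hence $M_t(z)=\mathbb E[N_t^\top N_t]$. For every vector $\xi$,

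$$
\frac{d}{ds}|N_s\xi|^2\ge-(1+\kappa)\alpha\,|N_s\xi|^2 .
$$

Thus $M_t\succeq\rho^{1+\kappa}I$, and we may take $a=\rho^{1+\kappa}$.

*The competing modes.* Milman (2018, Theorem 1.1) shows that if $\nabla^2V\succeq\alpha I$ on $\mathbb R^d$, then each eigenvalue of $-D_p$, counted with multiplicity, is at least the corresponding eigenvalue for $\mathcal N(0,\alpha^{-1}I)$. So the first $d$ nonzero eigenvalues are at least $\alpha$, and all later ones are at least $2\alpha$. Let $P$ be the orthogonal projection onto the first $d$ nonconstant eigenfunctions.

Since $V$ is radial, $\nabla V(z)=f(|z|)z$ with $\alpha\le f\le(1+\kappa)\alpha$. A linear function $\ell$ therefore satisfies $-D_p\ell=f(|z|)\ell$. Put $\mu=(1+\kappa/2)\alpha$. As $\ell$ has mean zero,

$$
(2\alpha-\mu)\,\|(I-P)\ell\|\le\|(-D_p-\mu)\ell\|\le\frac{\kappa\alpha}{2}\|\ell\| .
$$

On scalar functions, $P$ and $\Pi$ have the same finite rank $d$, so

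$$
\|P-\Pi\|_{\rm op}=\|(I-P)\Pi\|_{\rm op}\le\frac{\kappa}{2-\kappa}.
$$

Every $u$ in the definition of $\rho_*$ thus satisfies $\|Pu\|^2\le\theta<1$. It follows that

$$
\langle u,T_tu\rangle\le\rho\|Pu\|^2+\rho^2\big(1-\|Pu\|^2\big)\le\theta\rho+(1-\theta)\rho^2 .
$$

Hence $a-\rho_*\ge\gamma$, and Theorem 4.7 applies whenever $\gamma>0$.

*The stated ranges.* For $\kappa=1/4$, we have $\theta=9/14$ and $\gamma/\rho=\rho^{1/4}-(9+5\rho)/14$. This function of $\rho$ is concave and vanishes at $\rho=1$. It is positive at $\rho=e^{-1}$, because $e^{-1/4}>0.778$ and $(9+5e^{-1})/14<0.775$. So it is positive on $[e^{-1},1)$, which corresponds to $0<t\le1/\alpha$. For fixed $\alpha t>0$, we have $\gamma\to(\rho-\rho^2)/2>0$ as $\kappa\to0$. ∎
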